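# Search Space Ranking Is No Easier than Regression under Sparse Interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning for planning has moved from regressing the optimal cost $h^*$ to ranking states, because an order seems a weaker target than a value. Hao et al. recently extended this target from the neighbourhood of an optimal plan to all pairs of states. We give conditions under which the extension removes the advantage, whatever model is used. The conditions are that states consist of independent variables, that $h^*$ has bounded differences and is close to a function with sparse interactions, and that compared states differ in many variables that affect $h^*$. Under these conditions, and up to vanishing error terms, any black-box ranker can be converted with polynomial overhead into a heuristic that ranks as well and has relative squared error $\sin^2(\pi x)$, where $x$ is its ranking error. Conversely, if any ranker outperforms a heuristic with bounded differences, then the squared error of that heuristic can be reduced. For non-degenerate features with sparse interactions, hinge-loss ranking converges to least squares. In a simple domain, this makes greedy best-first search exponential, although ranking adjacent states makes it optimal.

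## 1 Introduction

Leading methods for learning search guidance combine relational features, such as Weisfeiler-Leman (WL) features [4], with a ranking objective [3, 6, 7, 9]. The case for ranking is that greedy best-first search (GBFS) consults only the order of heuristic values. A model trained to reproduce $h^*$ must also get the magnitudes right, so regression appears to ask for more than the search needs. Hao et al. [10] take this reasoning to its limit. They define *search space ranking*, which orders all states of a task by $h^*$, extract pairs of it from A$^\star$ search trees, and contrast it with the value constraints of regression. They leave open whether all the additional states are useful.

However, the argument for ranking need not survive this enlargement of the target. Two distant states differ in many respects, some favourable and some not, and ordering them requires weighing these differences against each other. We ask how much of the freedom to ignore magnitudes is left.

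We first show that none is left for exact ranking, when tasks can be combined into products and features add. If any function of the features ranks the search space, then a linear function of them gives all differences of $h^*$.

Our main result allows errors and makes no assumption on the model. We draw a state with independent variables and compare it with a state in which $k$ of them are redrawn. We assume that each variable changes $h^*$ by a bounded amount and that the difference in $h^*$ has variance of order $k$. We also assume that $h^*$ is close to a function whose interaction graph has degree $o(k^{1/4})$. Then every ranker $R$ yields a heuristic $r$, evaluated with polynomially many calls to $R$, such that

$$\mathrm{err}(r)\le \mathrm{err}(R)+o(1),\qquad \mathrm{err}(r)=\tfrac1\pi\arcsin\sqrt{\min(1,\mathrm{mse}(r))}+o(1).$$

Here err is the ranking error and mse the relative squared error. For instance, a ranker that misorders 5% of the pairs yields an estimator explaining about 97.5% of the variance of $h^*$ within a task. In the other direction, a heuristic with bounded differences whose squared error cannot be improved in this way ranks as well as $R$. The key step is a central limit theorem relative to a ranker: after regression, the residual of $h^*$ is Gaussian noise about which the ranker knows nothing.

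We then derive consequences for linear rank learners, including a domain in which distant pairs make GBFS exponential. Our results on approximate ranking are asymptotic in character and concern random pairs. They describe the target defined in [10], rather than the particular subset of pairs extracted there.

Section 2 fixes notation. Sections 3 and 4 treat exact and approximate rankings, and Section 5 draws the consequences for learning. Sections 6 and 7 discuss earlier work and open questions.

## 2 Background

This section recalls planning tasks, rankings and WL features, and defines the two error measures that we compare.

### *2.1 Planning*

A planning task consists of states, actions with positive costs, an initial state and goal states. The cost of a cheapest plan from $s$ is $h^*(s)$. We only compare states for which it is finite. A *heuristic* is any real function $r$ on states. GBFS repeatedly expands a generated, unexpanded state with least $r$-value.

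The *product* of two tasks has pairs of states as its states. An action changes one coordinate, and both coordinates must reach a goal. Hence $h^*(s,s')=h^*(s)+h^*(s')$.

### *2.2 Search Space Ranking*

Search space ranking [10, Def. 3.1] places $s$ strictly before $t$ when $h^*(s)<h^*(t)$, and ties them when the costs are equal. For two states $s,t$ of one task and a function $f$, write $\delta f=f(t)-f(s)$.

A *ranker* is any function $R(s,t)\in[-1,1]$, read as a prediction of $\operatorname{sgn}\delta h^*$. It need not be transitive. A heuristic $r$ induces the ranker $\operatorname{sgn}\delta r$.

**Definition 2.1** (Errors)**.** For a distribution on pairs, the *ranking error* and the *relative squared error* are

$$\mathrm{err}(R)=\frac{1-\mathbb E[R\operatorname{sgn}\delta h^*]}{2},\qquad \mathrm{mse}(r)=\frac{\mathbb E(\delta h^*-\delta r)^2}{\mathbb E(\delta h^*)^2}.$$

We write $\mathrm{err}(r)$ for $\mathrm{err}(\operatorname{sgn}\delta r)$.

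Thus $\mathrm{err}(r)$ is the probability of a misordered pair, with ties counted as one half. The squared error ignores a constant offset per task, as GBFS does.

Let $\Lambda(x)=\frac1\pi\arcsin\sqrt{\min(1,x)}$. Throughout, $Z$ and $Z'$ are standard Gaussians independent of each other and of everything else. Sheppard's formula [21] states that, for $a>0$ and $b\ge0$,

$$\mathbb E[\operatorname{sgn}(aZ')\operatorname{sgn}(aZ'+bZ)]=1-2\Lambda\!\left(\frac{b^2}{a^2+b^2}\right).\tag{1}$$

We write $\|X\|=(\mathbb EX^2)^{1/2}$ for a random variable $X$. Constants in $O(\cdot)$ are absolute.

### *2.3 WL Features for Planning*

WL features encode a state and its goal as a labelled graph, run a fixed number of rounds of colour refinement, and count the nodes of each colour [4]. The resulting vector $\phi(s)$ adds over disjoint unions of graphs. If all colours are retained, the output of a message-passing network with that many layers is a function of $\phi(s)$ [16]. A *linear heuristic* has the form $w\cdot\phi(s)$.

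## 3 Exact Rankings

We start with rankers that make no mistakes, where the mechanism is easiest to see.

**Proposition 3.1.** *Consider a set of tasks closed under products. Let $\phi$ map states to finitely supported integer vectors, with $\phi(s,s')=\phi(s)+\phi(s')$. Suppose that some ranker depends only on $(\phi(s),\phi(t))$ and has the sign of $\delta h^*$ whenever $\delta h^*\ne0$. Then there is a $w$ with $\delta h^*=w\cdot\delta\phi$ for all pairs.*

*If the ranker is induced by a linear heuristic $r$, and $\delta h^*$ is not always zero, then $\delta r=\alpha\,\delta h^*$ for a single constant $\alpha>0$.*

*Proof.* Take pairs $(s_i,t_i)$ and integers $c_i$, not all zero, with $\sum_ic_i\,\delta\phi_i=0$. By swapping states we may assume $c_i\ge0$. The product with $c_i$ copies of the $i$th task contains a pair $(s,t)$ with $\phi(s)=\phi(t)$ and $\delta h^*=\sum_ic_i\,\delta h_i^*$. The ranker gives the same answer on $(s,t)$ and $(t,s)$, so this sum is zero.

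The map $\delta\phi\mapsto\delta h^*$ therefore respects all rational linear relations. It extends linearly to all finitely supported rational vectors, and its values on the unit vectors form $w$.

For the second claim, the points $(\delta h^*,\delta r)$ form a subgroup of $\mathbb R^2$, by swapping and taking products. The subgroup avoids the quadrant $\{x>0,\,y<0\}$. Two linearly independent points would generate a lattice, which meets every open quadrant. The subgroup thus lies on a line, and correctness makes its slope positive. □

So where products of tasks are encoded as disjoint unions, a message-passing ranker is exact only if linear regression on WL features is exact. This argument uses specially constructed pairs and says nothing once errors are allowed.

## 4 Approximate Rankings

We now allow errors, interacting variables and arbitrary rankers. Section 4.1 states the assumptions and Section 4.2 builds a heuristic from a ranker. Section 4.3 analyses its residual, and Section 4.4 proves the two main theorems.

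### *4.1 Sparse Interactions*

A state and its task are described by $n$ independent variables with finite domains. The last $k$ variables are *free* and have at most $q$ values each. The others are *static*. They describe the goal, the static facts and anything else on which the two states agree.

We draw $s$ from the product distribution and obtain $t$ by redrawing the free variables. The indices $u,v$ range over free variables.

**Definition 4.1** (Sparse Interactions)**.** A function $h$ has *$(B,\Delta,\xi)$-sparse interactions* if changing one free variable changes $h$ by at most $B$, and there are a function $f$ and sets of variables $N_v\ni v$ such that:

- the change in $f$ caused by changing $v$ depends only on the variables in $N_v$;
- each $N_v$ meets at most $\Delta$ of the sets $N_u$, itself included;
- $\|\delta h-\delta f\|\le\xi\sqrt k$.

We write $u\sim v$ if $N_u$ meets $N_v$.

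A product task with one free variable per factor has $\Delta=1$ and $\xi=0$. More generally, $f$ may be any potential function [19] whose conjunctions are short and use each variable a bounded number of times. The interaction graph may be connected, and even an expander.

The parameter $\xi$ absorbs global effects, such as those of a shared agent. In Gripper, with the balls placed independently in the two rooms, $h^*$ is three times the number of misplaced balls up to an additive constant. Hence $\xi=O(k^{-1/2})$.

The sets $N_v$ may be large, and $f$ need not be efficiently computable. None of our bounds involves tabulating a function of $N_v$.

Let $I_v$ consist of the variables of $N_v$ up to and including $v$. A *$v$-term* is a function of the variables up to $v$ whose average over $v$ is always zero. It is *local* if it depends only on $I_v$. For a $u$-term $g$ and a $v$-term $g'$,

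$$\mathbb E[\delta g\,\delta g']=0\ \text{ if }u\ne v,\qquad \mathbb E[\delta g\,\delta g']=2\,\mathbb E[gg']\ \text{ if }u=v.\tag{2}$$

The first identity follows by averaging over the later variable, and the second from the independence of $s_v$ and $t_v$. Let $\partial_vh$ denote $h$ minus its average over $v$.

**Proposition 4.2.** *If $h$ has $(B,\Delta,\xi)$-sparse interactions, then the functions $\bar h_v=\mathbb E[\partial_vh\mid I_v]$ are local $v$-terms bounded by $B$, and $\|\delta h-\sum_v\delta\bar h_v\|\le\xi\sqrt k$.*

*Proof.* The first claim is immediate. Let $h_v=\mathbb E[\partial_vh\mid s_1,\dots,s_v]$, and define $f_v$ likewise. These are the martingale increments of $h$ and $f$. Since $s$ and $t$ share their static variables, $\delta h=\sum_v\delta h_v$ and $\delta f=\sum_v\delta f_v$.

The function $f_v$ depends only on $I_v$, and $\bar h_v$ is the orthogonal projection of $h_v$ onto such functions. By (2),

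$$\Big\|\delta h-\sum_v\delta\bar h_v\Big\|^2=2\sum_v\|h_v-\bar h_v\|^2\le2\sum_v\|h_v-f_v\|^2=\|\delta h-\delta f\|^2.\qquad□$$

In the rest of this section $h=h^*$. In Section 4.2 and in the proofs of Section 4.4, we rescale costs and heuristics so that $B=1$. This affects neither error measure.

### *4.2 Regression on a Ranker*

We fit each $\bar h_v$ by least squares, using the answers of the ranker as features. Let $\mathcal O_v$ denote the values of both $s$ and $t$ outside $I_v$.

**Proposition 4.3.** *Suppose we are given at most three black boxes. Each is either a ranker or a heuristic that changes by at most 1 when a free variable changes. There are local $v$-terms $r_v$ bounded by 1 whose residuals $e_v=\bar h_v-r_v$ satisfy*

1. $|\mathbb E[e_vr_v]|\le1/k$;
2. $\mathbb E\big|\mathbb E[R\,\delta e_v\mid\mathcal O_v]\big|\le2/k$ *for each given ranker $R$;*
3. $|\mathbb E[e_vr_0]|\le1/k$ *for each given heuristic $r_0$.*

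*The heuristic $r=\sum_vr_v$ can be evaluated with $O(qk^3)$ black-box calls and polynomially many arithmetic operations. Given the distribution and the sets $N_v$, it can be found with high probability from polynomially many calls and values of $h^*$.*

*Proof.* Fix $v$ and put $\eta=1/k$. We use families of *probes*, which are functions of $I_v$ with values in $[-1,1]$.

- A ranker gives two families. Draw a pair $(s,t)$ and freeze everything except the values of $s$ on $I_v$, or except those of $t$ on $I_v$. Static variables in $I_v$ vary in both states.
- A heuristic $r_0$ gives one family: $\partial_vr_0$ with random frozen values outside $I_v$.
- The current function $r_v$ forms a family by itself.

Start with $r_v=0$. In each round, sample probes $\psi$ from every family and estimate $\mathbb E[e_v\psi]$ to within $\eta/8$. This is possible because $\mathbb E[\bar h_v\psi]=\mathbb E[(\partial_vh^*)\psi]$.

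If no estimate exceeds $\eta/4$ in absolute value, stop. Otherwise take such a probe and replace $r_v$ by $\Pi(r_v\pm\eta\psi/8)$, using the sign of the estimate. Here $\Pi$ is the $L^2$ projection onto the convex set of local $v$-terms bounded by 1.

This set contains $\bar h_v$, so projecting does not increase $\|e_v\|$. Each update therefore lowers $\|e_v\|^2$ by at least $2(\eta/8)^2-(\eta/8)^2$. Since $\|e_v\|\le1$ initially, there are at most $64k^2$ updates.

Call a probe *large* if $|\mathbb E[e_v\psi]|>3\eta/8$. By Hoeffding's inequality and a union bound, polynomial sample sizes ensure two things with high probability. All estimates are accurate, and a large probe is sampled whenever large probes have probability at least $\eta/4$ in their family. On stopping, the average of $|\mathbb E[e_v\psi]|$ over each family is then at most $3\eta/8+2\cdot\eta/4<\eta$.

This gives (1) directly. It gives (2) by treating $e_v(s)$ and $e_v(t)$ separately. It gives (3) because $\mathbb E[e_vr_0]=\mathbb E[e_v\partial_vr_0]$.

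Finally, $\Pi$ acts separately on each assignment to $I_v\setminus\{v\}$. It subtracts a constant from at most $q$ values and clips them to $[-1,1]$, with the constant chosen to make their mean zero. To evaluate $r_v$, replay the updates on these values. Each update needs $O(q)$ calls. □

### *4.3 The Residual Is Noise to the Ranker*

Prop. 4.3 removes only linear correlations, one variable at a time. A ranker could conceivably still know that the total residual is skewed, or is unusually small on certain pairs. The next proposition excludes such knowledge.

**Proposition 4.4.** *Let $r_v$ and $e_v$ be local $v$-terms bounded by 2, and put*

$$M=\frac1{\sqrt k}\sum_v\delta r_v,\qquad W=\frac1{\sqrt k}\sum_v\delta e_v,\qquad b=\|W\|.$$

*Suppose that $|\mathbb E[MW]|\le2/k$ and that the ranker $R$ satisfies item 2 of Prop. 4.3 for all $v$. Let $T:\mathbb R^2\to\mathbb R$ be smooth, with partial derivatives of orders one to three bounded by $\kappa$. Then*

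$$\big|\mathbb E[R\,T(M,W)]-\mathbb E[R\,T(M,bZ)]\big|=O\big(\kappa\Delta^2/\sqrt k\big).$$

*Proof.* For $\tau\in[0,1]$, let $U=\tau W+\sqrt{1-\tau^2}\,bZ$ and $\Psi(\tau)=\mathbb E[R\,T(M,U)]$. We must bound $\Psi(1)-\Psi(0)$. For $\tau<1$, Gaussian integration by parts in $Z$ gives

$$\Psi'(\tau)=\mathbb E[R\,W\,T_y(M,U)]-\tau b^2\,\mathbb E[R\,T_{yy}(M,U)].\tag{3}$$

Put $w_v=\delta e_v/\sqrt k$, so that $|w_v|\le4/\sqrt k$. Let $M_v$ and $W_v$ be the parts of the sums $M$ and $W$ with indices $u\sim v$. By (2), $\|M_v\|^2$ and $\|W_v\|^2$ are at most $8\Delta/k$. Taylor's theorem gives

$$T_y(M,U)=T_y(M-M_v,\,U-\tau W_v)+M_vT_{xy}(M,U)+\tau W_vT_{yy}(M,U)+O\big(\kappa(M_v^2+W_v^2)\big).$$

We multiply by $Rw_v$, sum over $v$, and take expectations.

The first term on the right is a function of $Z$ and $\mathcal O_v$, bounded by $\kappa$. By the hypothesis on $R$, it contributes at most $2\kappa/\sqrt k$ in total. The remainders contribute $O(\kappa\Delta/\sqrt k)$. With $S_1=\sum_vw_vM_v$ and $S_2=\sum_vw_vW_v$, equation (3) becomes

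$$\Psi'(\tau)=\mathbb E[R\,T_{xy}(M,U)\,S_1]+\tau\,\mathbb E[R\,T_{yy}(M,U)\,(S_2-b^2)]+O\big(\kappa\Delta/\sqrt k\big).$$

By (2), $\mathbb ES_1=\mathbb E[MW]$ and $\mathbb ES_2=b^2$. In either sum, each summand has second moment $O(\Delta/k^2)$. The summands for $v$ and $v'$ are independent unless $v\sim u\sim u'\sim v'$ for some $u,u'$. For each $v$ there are at most $\Delta^3$ such $v'$, so both sums have variance $O(\Delta^4/k)$.

Hence $\mathbb E|S_1|$ and $\mathbb E|S_2-b^2|$ are $O(\Delta^2/\sqrt k)$. As $|R|\le1$, we get $|\Psi'(\tau)|=O(\kappa\Delta^2/\sqrt k)$, and integrating over $\tau$ completes the proof. □

The constant ranker $R=1$ always satisfies the hypothesis on $R$. Taking also $r_v=0$ gives an ordinary central limit theorem for sums of local terms.

### *4.4 Ranking and Regression Coincide*

Put $\sigma^2=\mathbb E(\delta h^*)^2/k$ and assume $\sigma>0$. For $\varepsilon\in(0,1)$, both theorems assume that $h^*$ has $(B,\Delta,\xi)$-sparse interactions with

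$$\xi\le\varepsilon^3\sigma\qquad\text{and}\qquad k\ge\Delta^4(B/\sigma)^6\,\varepsilon^{-14}.\tag{4}$$

The letter $C$ denotes an absolute constant.

**Theorem 4.5** (Rankers yield regressors)**.** *Assume (4). For every ranker $R$ there is a heuristic $r$, evaluated with $O(qk^3)$ calls to $R$ and polynomially many arithmetic operations, such that*

$$\mathrm{err}(r)\le\mathrm{err}(R)+C\varepsilon\qquad\text{and}\qquad\big|\mathrm{err}(r)-\Lambda(\mathrm{mse}(r))\big|\le C\varepsilon.$$

*It is either the heuristic of Prop. 4.3 or a constant.*

*Proof.* We may assume that $\varepsilon$ is below a small absolute constant. With $B=1$, equation (2) gives $\sigma^2\le2$, so $1/k=O(\sigma^2\varepsilon^{14})$.

Apply Prop. 4.3 to $R$ and define $M,W,b$ as in Prop. 4.4. Put $a=\|M\|$ and $D=\delta h^*/\sqrt k$. By (2) and Prop. 4.3, $|\mathbb E[MW]|\le2/k$. By Prop. 4.2, $\|D-M-W\|\le\xi$. Consequently,

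$$a^2+b^2=\sigma^2\big(1+O(\varepsilon^3)\big),\qquad \mathrm{mse}(r)=\frac{b^2}{a^2+b^2}+O(\varepsilon^3).\tag{5}$$

In particular, $\max(a,b)\ge\sigma/2$.

*Gaussian approximation.* Let $\gamma=\varepsilon^2\sigma$. By (4), the error in Prop. 4.4 is $O(\varepsilon)$ whenever $\kappa=O(\gamma^{-3})$. Apply that proposition with the constant ranker to replace $W$ by $bZ$. Apply it again with $(0,r_v)$ in place of $(r_v,e_v)$ and the test $y\mapsto\mathbb E\,T(y,bZ)$. For all tests with $\kappa=O(\gamma^{-3})$, we obtain

$$\mathbb E\,T(M,W)=\mathbb E\,T(aZ',bZ)+O(\varepsilon).\tag{6}$$

*Smoothing the sign.* Let $\chi$ be smooth, odd, non-decreasing and equal to sgn outside $(-\gamma,\gamma)$, with $j$th derivative $O(\gamma^{-j})$ for $j\le3$. Then $|\operatorname{sgn}x-\chi(x)|\le1-\chi(x)^2$. Using (6) and $\xi/\gamma\le\varepsilon$,

$$\mathbb E|\operatorname{sgn}D-\chi(M+W)|\le\mathbb E[1-\chi(M+W)^2]+O(\varepsilon)\le\Pr(|aZ'+bZ|\le\gamma)+O(\varepsilon)=O(\varepsilon).\tag{7}$$

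Let $\bar\chi(x)=\mathbb E\,\chi(x+bZ)$. This function is odd and non-decreasing. If $b>0$, then $\bar\chi'(x)=\mathbb E[Z\chi(x+bZ)]/b$, so $|\bar\chi(x)|\le|x|/b$. By (7) and Prop. 4.4, now applied with $R$ itself,

$$\mathbb E[R\operatorname{sgn}D]=\mathbb E[R\,\bar\chi(M)]+O(\varepsilon)\le\mathbb E|\bar\chi(M)|+O(\varepsilon).\tag{8}$$

*Case $a<\varepsilon\sigma$.* Here $b\ge\sigma/2$, so $\mathbb E|\bar\chi(M)|\le a/b=O(\varepsilon)$. Thus $\mathrm{err}(R)\ge\frac12-O(\varepsilon)$. A constant heuristic has $\mathrm{mse}=1$ and $\mathrm{err}=\frac12=\Lambda(1)$, so it satisfies both claims.

*Case $a\ge\varepsilon\sigma$.* By (6),

$$\mathbb E|\operatorname{sgn}M-\chi(M)|\le\Pr(|aZ'|\le\gamma)+O(\varepsilon)=O(\varepsilon).\tag{9}$$

Together with (7), this gives

$$\mathbb E|\bar\chi(M)|=\mathbb E[\chi(M)\bar\chi(M)]+O(\varepsilon),\qquad\mathbb E[\operatorname{sgn}M\operatorname{sgn}D]=\mathbb E[\chi(M)\chi(M+W)]+O(\varepsilon).$$

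By (6), both quantities equal $\mathbb E[\chi(aZ')\chi(aZ'+bZ)]+O(\varepsilon)$. With (8), this proves the first claim.

Replacing $\chi$ by sgn in the Gaussian expectation costs $O(\gamma/a)=O(\varepsilon)$. The second claim now follows from (1) and (5), since $\Lambda$ is Hölder continuous with exponent $\frac12$. □

Theorem 4.5 exhibits one regressor that ranks well. The next theorem says that any heuristic with bounded differences ranks well once its squared error can no longer be improved. The heuristic need not have sparse interactions.

**Theorem 4.6** (Regression suffices)**.** *Assume (4). Let $r_0$ be a heuristic that changes by at most $B$ when a free variable changes. Let $R$ be a ranker with $x=\mathrm{err}(r_0)-\mathrm{err}(R)\ge C\varepsilon$. Then there is a heuristic $r$, evaluated with $O(qk^3)$ calls to $R$ and $r_0$ and polynomially many arithmetic operations, such that*

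$$\mathrm{mse}(r)\le\mathrm{mse}(r_0)-x^3/C.$$

*Proof.* Apply Prop. 4.3 to the rankers $R$ and $\operatorname{sgn}\delta r_0$ and to the heuristic $r_0$. Keep the notation of the previous proof, and put $M_0=\delta r_0/\sqrt k$ and $\rho=\|M-M_0\|/\sigma$.

Equation (8) holds for both rankers. If $M$ and $M_0$ have different signs, then $|M|\le|M-M_0|$. Therefore

$$x\le\mathbb E\big[\,|\bar\chi(M)|\cdot\mathbf 1\{|M|\le|M-M_0|\}\big]+O(\varepsilon).$$

If $b\ge\sigma/2$, the expectation is at most $\min(1,2\rho)$.

Otherwise $a\ge\sigma/2$. Put $\lambda=\sigma(\rho^{2/3}+\varepsilon)\ge\gamma$. The expectation is at most $\Pr(|M|\le\lambda)+\Pr(|M-M_0|>\lambda)$. The first probability is $O(\lambda/\sigma)$, by (6) with a smooth bump of width $O(\lambda)$. The second is at most $\rho^{2/3}$, by Chebyshev's inequality. In both cases,

$$x=O(\rho^{2/3}+\varepsilon).\tag{10}$$

Since $s_v$ and $t_v$ are independent, $\mathbb E[\delta e_v\,\delta r_0]=2\,\mathbb E[e_vr_0]$. Item 3 of Prop. 4.3 then gives $|\mathbb E[WM_0]|\le2/k$, and so

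$$\|W+M-M_0\|^2\ge b^2+\sigma^2\rho^2-8/k.$$

Combining this with $\|D-M-W\|\le\varepsilon^3\sigma$ yields

$$\mathrm{mse}(r_0)-\mathrm{mse}(r)\ge\rho^2-O\big(\varepsilon^3(1+\rho)\big)\ge\rho^2/2-O(\varepsilon^3).$$

For $C$ large enough, (10) and $x\ge C\varepsilon$ make the right-hand side at least $x^3/C$. □

We end the section by showing that the restriction on interactions cannot be dropped.

**Example 4.7.** Take $k$ uniform free bits with sum $Y$, and one static bit. With probability $0.9$, the static bit says that the goal is all zeros and a flip costs 1. Otherwise the goal is all ones and a flip costs 18. Then $\delta h^*$ is either $\delta Y$ or $-18\,\delta Y$.

Among heuristics that ignore the static bit, $r_0=-0.9\,Y$ has the least squared error, and its ranking error tends to $0.9$. The ranker $\operatorname{sgn}\delta Y$ also ignores the bit, yet its error tends to $0.1$. Any heuristic that Prop. 4.3 builds from these two ignores the bit as well, so it cannot improve on $r_0$. Here $B$ and $\sigma$ are constant, but one variable interacts with all the others, and (4) fails.

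## 5 Consequences for Learning

Hao et al. [10] train linear models with a ranking LP [3] and with RankSVM [7]. We consider objectives of this kind on the pairs of Section 4.1. A pair with $\delta h^*\ne0$ has loss $\max(0,1-\operatorname{sgn}(\delta h^*)\,w\cdot\delta\phi)$, and a tied pair has loss $|w\cdot\delta\phi|$. A *hinge minimiser* minimises the expected loss plus a fixed positive multiple of $\sum_i|w_i|$ or $\sum_iw_i^2$.

**What do linear rank learners converge to?** Suppose that each variable controls the labels or edges of its own constant-size piece of a fixed graph of bounded degree. Then every WL colour count has sparse interactions, with $\xi=0$ and with $B$ and $\Delta$ independent of $k$. The following theorem covers such features once linearly redundant ones are removed. The Gaussian step of its proof is the argument of Brillinger [2] and Li and Duan [13].

**Theorem 5.1.** *Let $k\to\infty$. Suppose that $h^*$ and a fixed number of features have $(B,\Delta,\xi)$-sparse interactions with common sets $N_v$, where $B$ is fixed, $\Delta^4/k\to0$ and $\xi\to0$. Suppose that the covariance matrix of $(\delta\phi,\delta h^*)/\sqrt k$ has a positive definite limit, and that the least-squares weights have a limit $\beta\ne0$. Then the hinge minimisers satisfy $\sqrt k\,w_k\to c\beta$ for some $c>0$.*

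*Proof.* Apply Props. 4.2 and 4.4 to each linear combination of $h^*$ and the features, suitably scaled. It follows that $(\delta\phi,\delta h^*)/\sqrt k$ converges in distribution to a centred Gaussian $(X,Y)$.

As a function of $z=\sqrt k\,w$, the objective is convex. It converges pointwise to

$$J(z)=\mathbb E\max\big(0,\,1-\operatorname{sgn}(Y)\,z\cdot X\big),$$

because the penalty vanishes and the loss is bounded in $L^2$ and continuous off the null set $\{Y=0\}$.

Write $z=c\beta+z'$ with $z'\cdot X$ uncorrelated with $\beta\cdot X$. By the normal equations, $z'\cdot X$ is also uncorrelated with $Y$, so it is independent of $(\beta\cdot X,Y)$. If $z'\ne0$, it has full support, and Jensen's inequality gives $J(z)>J(c\beta)$.

The variable $\operatorname{sgn}(Y)\,\beta\cdot X$ has positive mean and an everywhere positive density. Hence $c\mapsto J(c\beta)$ is strictly convex, tends to infinity in both directions, and has negative derivative at zero. So $J$ has a unique minimiser $c\beta$, with $c>0$.

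Pointwise convergence of finite convex functions is uniform on compact sets [20, Thm. 10.8]. By convexity, the minimisers therefore converge to $c\beta$. □

GBFS is invariant under positive scaling, so the limiting model is in effect the regression heuristic.

**Can additional pairs hurt?** They can, even when every label is correct and the features support perfect search.

**Proposition 5.2.** *There is a unit-cost domain with two features and three object types with the following properties.*

1. *Some linear heuristic orders all adjacent states with different $h^*$ correctly. With any such heuristic, GBFS follows an optimal plan without backtracking.*
2. *For all large $k$, hinge minimisers trained on random pairs of states with $k$ objects make GBFS expand at least $2^m$ states on every task with $m\ge2$ objects of the third type.*

*Proof.* Each object is at one of two ordinary positions or at its goal position, and can move between any two of them. Initially no object is at its goal. So $h^*$ counts the objects away from their goals.

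The features add over objects. Being away from the goal changes the contribution of an object of type $i$ by $x_i$, where

$$x_1=(1,0),\qquad x_2=(0,1),\qquad x_3=(-2,1).$$

A linear heuristic orders adjacent states correctly exactly when $w\cdot x_i>0$ for all $i$. This holds for $w=(1,3)$. For such $w$, every non-goal state has a successor with a smaller value, and each such successor is one step closer to the goal. This proves the first claim.

For training, let the types be static with probabilities $\frac{10}{21},\frac{10}{21},\frac1{21}$, and let the positions be free and uniform. Then $\Delta=1$ and $\xi=0$. The three vectors $(x_i,1)$ are linearly independent, so the covariance matrix is positive definite. The least-squares weights minimise

$$10(w\cdot x_1-1)^2+10(w\cdot x_2-1)^2+(w\cdot x_3-1)^2,$$

which gives $\beta=(\frac{11}{15},\frac{17}{15})$ and $\beta\cdot x_3=-\frac13$. By Theorem 5.1, for large $k$ the learned weights are positive on $x_1$ and $x_2$ and negative on $x_3$.

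GBFS therefore first moves all objects of the first two types to their goals. It then lies in the set of $2^m$ states in which exactly the objects of the third type are at ordinary positions. These states are connected, have a smaller value than every other state, and are not adjacent to the goal. All of them are expanded. □

**Can filtering the pairs restore the advantage?** Not if the filter is available to the heuristic and keeps a constant fraction of the pairs.

**Corollary 5.3.** *Assume (4), and let a filter $Q(s,t)\in\{0,1\}$ keep a pair with probability $p>0$. For every ranker $R$ there is a heuristic, evaluated with $O(qk^3)$ calls to $R$ and $Q$, whose ranking error on the kept pairs exceeds that of $R$ by at most $O(\varepsilon/p)$.*

*Proof.* Apply Prop. 4.3 to the rankers $QR$ and $Q$. As in (8),

$$\mathbb E[QR\operatorname{sgn}D]\le\mathbb E[Q\,|\bar\chi(M)|]+O(\varepsilon).$$

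If $a<\varepsilon\sigma$, the right-hand side is $O(\varepsilon)$ and a constant heuristic suffices. Otherwise, apply Prop. 4.4 with the ranker $Q$ and the test $\chi(x)\chi(x+y)$. By (7) and (9), this gives

$$\mathbb E[Q\operatorname{sgn}M\operatorname{sgn}D]=\mathbb E[Q\,|\bar\chi(M)|]+O(\varepsilon).$$

Dividing by $p$ proves the claim. □

**Where can ranking still win?** Our assumptions leave room for several sources of advantage. These include nearby pairs, as in Prop. 5.2, global factors that the model cannot see, as in Example 4.7, and dead ends, which violate bounded differences.

In the best configuration of [10, Table 1], search space ranking solves 49 more tasks than its counterpart trained on plans and siblings. Childsnack and Floortile, which both have dead ends, contribute $+54$, and the other eight domains together contribute $-5$. This is suggestive, but that experiment does not test our theorems.

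## 6 Related Work

Garrett et al. [7] introduced RankSVM for learning planning heuristics, and Wilt and Ruml [23] proposed rank correlation with goal distance as a measure of their quality. Chrestien et al. [6] and Hao et al. [9] argue for ranking the states in and around optimal plans. Our main theorems do not apply to those nearby pairs. They concern the extension to all pairs in [10]. Outside planning, Lyu et al. [14] compare upper bounds for ranking and squared losses in offline optimisation, and identify conditions that favour ranking.

For binary labels, ranking and probability estimation are linked by regret bounds relative to the Bayes predictor [1, 17]. For real labels the conditional mean can rank badly, as Example 4.7 illustrates. Moreover, the Bayes predictor in our setting is $h^*$ itself, which is usually out of reach. Theorems 4.5 and 4.6 instead compare with any given imperfect ranker. Brillinger [2] and Li and Duan [13] relate different losses for linear models with Gaussian or elliptical regressors. Theorem 5.1 applies their idea, whereas our main theorems allow arbitrary rankers.

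The fitting procedure of Prop. 4.3 is a form of the boosting used by Trevisan et al. [22] and in multicalibration [11]. That one predictor can serve many losses is the theme of omniprediction [8]. The closest results to Theorem 4.5 that we know concern independent instances. O'Donnell [18] bounds the predictability of combinations of independent hard bits, such as their majority. Marcussen et al. [15] use multicalibration to characterise the distinguishability of product distributions.

Replacing one instance at a time is not directly possible in our setting, because neighbouring terms share variables and may be hard to compute. Prop. 4.4 instead adapts the dependency neighbourhoods of Stein's method [5]. The new point is that this argument tolerates an arbitrary, discontinuous factor $R$ once linear correlations with its restrictions are removed. Finally, Prop. 3.1 uses a cancellation argument familiar from additive measurement theory [12].

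## 7 Conclusion and Future Work

We proved that ranking distant states and regressing $h^*$ are the same problem, up to polynomial overhead and vanishing error. The result assumes independent variables and an $h^*$ with bounded differences, sparse interactions and non-degenerate variance. It holds for every ranker, and an arcsine law converts one error into the other. With non-degenerate sparse features, linear rank learners converge to least squares and can inherit its failures in search.

The main open question is whether the equivalence extends to the strongly biased pairs that an A$^\star$ tree certifies, and to constrained state distributions such as those of Blocksworld. The exponents in (4) are not optimised, and experiments are needed to learn at what distance the effect appears in practice. Our results also suggest that state pruning should favour nearby strict pairs and dead ends, where ranking can still differ from regression.
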